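Claude

*Autonomous unpublished manuscript*

Research article

# A nearly tight lower bound for deterministic Newton-type methods on bound constrained monotone linear equations

**Abstract:** Active set, projected Newton and interior-point methods all replace a bound constrained equation by a sequence of linear systems. We determine, up to a factor $O(\ln n)$, how many systems are needed for $Mx+q=0$, $x\in\mathbb R^n_+$, when $M$ is symmetric positive semidefinite, $\|M\|\le1$, and some solution has norm at most $R$. The method is deterministic and sees $M$ only through systems $(A+BM)d=r$, but it may choose $A$, $B$ and $r$ freely and adaptively. For large $n$ and $\rho=R/\varepsilon$, reaching residual $\varepsilon$ takes $\Omega(\min\{\rho,\sqrt n(1+\ln\rho/\ln n),n\})$ systems in the worst case. Classical methods take $O(\min\{\rho,\sqrt n\ln\rho,n\})$. The hard instances are linear feasibility problems. Hence, in this model, no choice of active sets, weights, barriers or quasi-Newton matrices lowers the exponent $1/2$ in the interior-point bound.

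**Keywords:** bound constrained equations; active set; interior-point method; linear programming; lower complexity bound

**Mathematics Subject Classification:** 65K05, 90C05, 90C51, 90C60

## 1. Introduction

The subject of this paper is the cost of solving

$$F(x)=0,\quad x\in\Omega, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^n$ is monotone and $\Omega$ is a box. At an iterate $x^k$, the constrained Gauss–Newton method solves

$$\min\ \tfrac12\|F(x^k)+F'(x^k)d\|^2\quad\text{s.t. } x^k+d\in\Omega. \tag{1.2}$$

This subproblem still contains the bounds, so many methods use linear systems in its place. The projected Levenberg–Marquardt method [1] solves a regularized system and then projects. Active set methods [2, 3] solve a system in the variables that are estimated to be free. Interior-point methods add a diagonal matrix that reflects the distances to the bounds. Yu and Li [4] combined a reduced quasi-Newton system with the projection step of Solodov and Svaiter [5] and studied its global convergence.

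The motivation in [4] is that a reduced system is cheap. This leaves open how many systems are needed, and whether a better choice of systems would need far fewer. The question is already present for affine $F$, where it asks how many linear systems the single subproblem (1.2) is worth.

For linear and convex quadratic programs, interior-point methods need $O(\sqrt n\ln(1/\varepsilon))$ systems [6, 7]. The exponent $1/2$ has been lowered in special cases. About $n^{1/3}$ systems suffice for undirected maximum flow and $\ell_\infty$ regression at fixed relative accuracy [8, 9], and for certain problems with M-matrices [10]. Lee and Sidford [11] replace $n$ by the rank of the constraint matrix, using leverage scores, which are computed from the entries of the matrix or by random sketching.

The closest lower bounds concern particular families of methods. Todd and Ye [12] proved a bound of order $n^{1/3}$ for a class of long-step primal-dual methods. The geodesic estimates of Nesterov and Todd [13] give order $\sqrt n\ln(1/\varepsilon)$ for feasible primal-dual methods with short steps. The examples in [14, 15] apply to methods that follow a central path. Growth of the iteration count of the primal-dual active set method is studied in [16]. All these results restrict the way in which the iterates move. The bounds in [17] count a different resource, the linearizations of a nonlinear system.

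Here the iterates are unrestricted, and the method may pose any linear system in which the Jacobian occurs once. We require only that it is deterministic and has no other access to the Jacobian. For affine $F$ with a symmetric Jacobian, we prove that the best of three classical methods is optimal up to a factor $O(\ln n)$. They are the accelerated projected gradient method, the short-step barrier method, and reading the Jacobian column by column. To our knowledge, no lower bound of order $\sqrt n$ was known for this class, even for methods that only choose diagonal weights. The result counts linear systems. It does not bound the running time of algorithms that inspect the entries of the matrix.

The proof uses a resisting oracle in the sense of Nemirovski and Yudin [18]. The oracle keeps two nonnegative vectors. One shows that the problem can still have a solution, and the other shows that the method has not found it. Each system is answered by adding a tall, almost nonnegative spike to each vector, and this can be repeated about $\sqrt n$ times. Linear programming duality then allows the oracle to start again, at the price of a polynomial factor in the accuracy.

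Section 2 describes the class of algorithms, states the main theorem and gives the upper bounds. Section 3 proves the lower bound $\sqrt n$, Section 4 adds the dependence on high accuracy, and Section 5 concludes. We write $\|\cdot\|$ for the 2-norm, $E$ for the identity matrix, $e_i$ for the unit vectors and $\mathbf 1$ for the vector of ones. The space $\mathbb R^I$ consists of the vectors that vanish outside the index set $I$.

## 2. Algorithm

We consider the following instances of (1.1), in which $F$ is monotone and Lipschitz continuous.

**Assumption:**

(A1) $\Omega=\mathbb R^n_+$ and $F(x)=Mx+q$, where $M$ is symmetric and $0\preceq M\preceq E$.

(A2) Problem (1.1) has a solution $x^*$ with $\|x^*\|\le R$.

**Algorithm 2.1: (General Newton-type method)**

(S.0) The data are $n$, $q$, $R$ and $\varepsilon>0$. Set $k:=0$.

(S.1) Either stop and return a point of $\Omega$, or choose $A_k,B_k\in\mathbb R^{n\times n}$ and $r^k\in\mathbb R^n$. The decision may be any function of the data and of the earlier answers.

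(S.2) Receive a pair $(d^k,\tau_k)\ne0$ with

$$(A_k+B_kM)d^k=\tau_kr^k, \tag{2.1}$$

together with the vector $Md^k$.

(S.3) Set $k:=k+1$ and go to (S.1).

One execution of (S.2) is called a *query*. If $A_k+B_kM$ is nonsingular, we take $\tau_k=1$, so $d^k$ is the solution of the system. If it is singular, any nonzero pair satisfying (2.1) may be returned. This convention does not affect methods whose systems are always nonsingular.

The scheme contains the following operations.

1. The choice $A=E$, $B=0$ evaluates $F$. Thus all deterministic derivative-free methods are covered, including that of [4].
2. If $A$ and $B$ are the diagonal 0–1 matrices of the active and inactive indices, (2.1) is the reduced Newton system of [3].
3. General diagonal $A$ and $B$ give the systems of regularized, semismooth, smoothing and interior-point methods. Dense $A$ and $B$ allow quasi-Newton corrections and preconditioners.
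4. Let $M$ be the orthogonal projector onto the row space of a matrix $G$. Then (1.1) is a linear feasibility problem $Gx=h$, $x\ge0$. Every $d$ is the sum of $x=d-Md\in\ker G$ and $s=Md\in\operatorname{range}G^T$, so a query solves any $n$ linear equations in such a pair $(x,s)$. The equations $Dx+s=r$ give weighted least squares problems and the Newton systems of linear programming. Since $M^TM=M$, Levenberg–Marquardt systems are also included.

More generally, one query solves any nonsingular square system $(A+BMC)z=r$ of any size. The triples $(z,f,\tau)$ with $Az+Bf=\tau r$ form a space of dimension at least $n+1$, on which $(z,f,\tau)\mapsto(Cz,f,\tau)$ is injective. An $(n+1)$-dimensional subspace of the image is given by $n$ equations. A query yields a nonzero point $(d,Md,\tau)$ in it, and the preimage of this point gives the solution.

Put $\rho=R/\varepsilon$. Let $N(n,\rho)$ be the least $N$ for which some instance of Algorithm 2.1 returns $x\in\Omega$ with $\|F(x)\|\le\varepsilon$ after at most $N$ queries, on every problem satisfying (A1) and (A2). By scaling, this number depends on $R$ and $\varepsilon$ only through $\rho$.

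**Theorem 2.2.** *There are positive absolute constants $c_1,c_2,n_0,\rho_0$ such that, for $n\ge n_0$ and $\rho\ge\rho_0$,*

$$c_1\min\Big\{\rho,\ \sqrt n\Big(1+\frac{\ln\rho}{\ln n}\Big),\ n\Big\}\ \le\ N(n,\rho)\ \le\ c_2\min\{\rho,\ \sqrt n\ln\rho,\ n\}. \tag{2.2}$$

*The lower bound holds even if $M$ is known to be an orthogonal projector.*

The two sides differ by a factor $O(\ln n)$. They have the same order if $\rho\le\sqrt n$ or $\ln\rho\ge\sqrt n\ln n$. The upper bounds are classical, and we only check that they fit the scheme.

**Lemma 2.3.** *For $\rho\ge1$, $N(n,\rho)\le\min\{2\rho,\ 1+9\sqrt n\ln(6n^{3/2}\rho^2),\ n\}$.*

*Proof.* Let $R=1$. The $n$ products $Me_i$ determine $M$, which gives the last bound.

The function $f(x)=\frac12(x-x^*)^TM(x-x^*)$ has gradient $F$, and $\|F\|^2\le2f$. Started at $0$, the accelerated projected gradient method finds $x\in\Omega$ with $f(x)\le2/(k+1)^2$ from $k$ gradients [19, Theorem 4.4]. This gives the first bound.

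For the second, let $\phi(x)=-\sum_i\ln(x_i(1-x_i))$ and $f_t=tf+\phi$ on $(0,1)^n$. Let $\delta_t(x)$ be the norm of $\nabla f_t(x)$ in the metric $\nabla^2f_t(x)^{-1}$. The function $f_t$ is self-concordant. So if $\delta_t(x)=\delta<1$, the Newton iterate $x^+$ lies in $(0,1)^n$ and $\delta_t(x^+)\le(\delta/(1-\delta))^2$ [20, Theorem 4.1.14]. It is obtained from the single query

$$(\nabla^2\phi(x)+tM)x^+=\nabla^2\phi(x)x-\nabla\phi(x)-tq.$$

At $x=\mathbf 1/2$ and $t=1/(2\sqrt n)$ we have $\delta_t(x)\le1/9$. The norm of $\nabla\phi$ in the metric $(\nabla^2\phi)^{-1}$ is at most $\sqrt n$. Hence multiplying $t$ by $1+1/(8\sqrt n)$ raises the bound $1/9$ to at most $1/4$, and one Newton step restores it.

Suppose that $\delta_t(x)\le1/9$. Let $\xi_1,\dots,\xi_{2n}\ge0$ be the numbers $x_i^*/x_i$ and $(1-x_i^*)/(1-x_i)$, and put $\omega=\sqrt{2tf(x)}$. Then

$$\omega^2=\langle\nabla f_t(x),x-x^*\rangle+\sum_l(1-\xi_l)\le\frac19\Big(\omega+\sum_l|1-\xi_l|\Big)+\sum_l(1-\xi_l)\le\frac{\omega+20n}{9}.$$

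Thus $\|F(x)\|^2\le\omega^2/t\le3n/t$, and we may stop once $t\ge3n\rho^2$. □

## 3. Complexity

From now on $M$ is an orthogonal projector. Writing $d=x+s$ with $s=Md$, and $C=A+B$, turns a query into

$$Ax+Cs=\tau r. \tag{3.1}$$

A *record* is a pair $(X,S)$ of mutually orthogonal subspaces of $\mathbb R^n$. It *answers* the query if (3.1) has a nonzero solution $(x,s,\tau)$ with $x\in X$ and $s\in S$. This answer, scaled to $\tau=1$ when $\tau\ne0$, is correct for every projector whose kernel contains $X$ and whose range contains $S$. It therefore stays correct when the record is enlarged.

Vectors $u,y$ are *witnesses* of the record if

$$u\perp S,\qquad y\perp X.$$

We say that $T$ queries can be *resisted with constant $U$* if any $T$ adaptively chosen queries can be answered by increasing records, the last of which has witnesses with

$$u,y\ge0,\qquad 0<\|u\|\le Uu_1,\qquad 0<\|y\|\le Uy_1. \tag{3.2}$$

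**Lemma 3.1.** *If $T$ queries can be resisted with constant $U$ and $\rho>U^2$, then $N(n,\rho)\ge T-1$. This holds even for the subclass of orthogonal projectors.*

*Proof.* Suppose that some method always succeeds with at most $T-2$ queries, and put $\eta=R/U$. Use the first query to obtain $Me_1$, and give the method $q=\eta Me_1$. Run it for at most $T-2$ queries. If it returns $\bar x$, ask for $M(\bar x+\eta e_1)$. Add arbitrary queries to reach a total of $T$.

Let $(X,S)$ be the last record and let $M$ be the projector onto $S$. All answers are correct for this $M$. The point $x^*=\eta(u/u_1-e_1)$ is nonnegative, has norm at most $R$, and satisfies $F(x^*)=\eta Mu/u_1=0$. So (A1) and (A2) hold, and the method did return a point $\bar x\ge0$.

By the additional query, $\bar x+\eta e_1=x+F(\bar x)$ for some $x\in X$. Since $y\ge0$ and $y\perp X$,

$$\eta y_1\le\langle y,\bar x+\eta e_1\rangle=\langle y,F(\bar x)\rangle\le Uy_1\|F(\bar x)\|.$$

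Hence $\|F(\bar x)\|\ge R/U^2>\varepsilon$, a contradiction. □

The next lemma shows that a subspace of small codimension contains a vector very close to some $e_\nu$. The weights in its proof are a variant of the leverage-reducing weights of Cohen et al. [21].

**Lemma 3.2.** *Let $J\subseteq\mathbb R^m$ be a subspace of dimension at most $k$, where $k\ge1$ is an integer. There are an index $\nu$ and a vector $h$ such that*

$$e_\nu-h\perp J,\qquad\|h\|_\infty\le k/m,\qquad\|h\|^2\le k/m.$$

*Proof.* Let $z_1,\dots,z_m\in\mathbb R^k$ be the rows of a matrix whose columns span $J$. For $\delta>0$, minimize

$$\ln\det\Gamma-\frac km\sum_i\ln\mu_i,\qquad\Gamma=\delta E+\sum_i\mu_iz_iz_i^T,$$

over $\mu\in(0,1]^m$. A minimizer exists because $\ln\det\Gamma\ge k\ln\delta$. There, the numbers $\sigma_i=\mu_iz_i^T\Gamma^{-1}z_i$ satisfy $\sigma_i\le k/m$, with equality if $\mu_i<1$. Since $\sum_i\sigma_i=k-\delta\operatorname{tr}\Gamma^{-1}<k$, some index $\nu$ has $\mu_\nu=1$.

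Put $h_i=\mu_iz_i^T\Gamma^{-1}z_\nu$. Then

$$|h_i|\le\sqrt{\mu_i\sigma_i\sigma_\nu}\le\frac km,\qquad\|h\|^2\le\sum_i\mu_i(z_i^T\Gamma^{-1}z_\nu)^2\le\sigma_\nu\le\frac km.$$

Moreover $z_\nu-\sum_ih_iz_i=\delta\Gamma^{-1}z_\nu$, and this vector has squared norm at most $\delta\sigma_\nu$. Let $\delta\to0$ along a sequence on which $\nu$ is constant and $h$ converges. □

Call the query (3.1) *regular for $X$* if $C$ is nonsingular and $H=C^{-1}A$ satisfies $HX\oplus X^\perp=\mathbb R^n$. This says that a certain polynomial in $(A,C)$ does not vanish, and it holds for $A=C=E$. So regular queries are dense.

**Lemma 3.3.** *Let the query be regular for $X$ and let $u\in\mathbb R^n$. There are vectors $\ell_1,\ell_2$ with the following property. If $z_1,z_2,z_3$ are orthogonal to $\ell_1$ and $\ell_2$, then there are $i\ne j$ and $\theta\in[0,1]$ such that, for*

$$v=u+\theta z_j-z_i,\qquad w=\theta z_j+z_i, \tag{3.3}$$

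*equation (3.1) has a solution satisfying, for some $\xi\in\mathbb R$,*

$$x\in\xi v+X,\qquad(\xi,\tau)\ne0,\qquad s\perp X,\quad s\perp v,\quad s\perp w. \tag{3.4}$$

*Proof.* Let $\Pi$ be the projector onto $X^\perp$ along $HX$. Put $\ell_1=\Pi C^{-1}r$ and $\ell_2=\Pi Hu$. Define

$$\psi_{ij}(\theta)=\langle\Pi H(\theta z_j-z_i),\ \theta z_j+z_i\rangle.$$

Among the three numbers $\langle\Pi Hz_i,z_i\rangle$, two are both nonnegative or both nonpositive. For this pair of indices the same is true of $\psi_{ij}(0)$ and $\psi_{ji}(0)$, whereas $\psi_{ij}(1)=-\psi_{ji}(1)$. So one of the two functions has a zero $\theta\in[0,1]$. Name the indices so that $\psi_{ij}(\theta)=0$.

Choose $(\xi,\tau)\ne0$ such that

$$s=\Pi(\tau C^{-1}r-\xi Hv)$$

is orthogonal to $v$. By the definition of $\Pi$, we have $s\perp X$ and $s=\tau C^{-1}r-Hx$ for some $x\in\xi v+X$. This is (3.1). Finally,

$$\langle s,w\rangle=\tau\langle\ell_1,w\rangle-\xi\langle\ell_2,w\rangle-\xi\psi_{ij}(\theta)=0.\qquad\square$$

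A *frame* for a record $(X_0,S_0)$ consists of an index set $I$ and linear maps $g\mapsto\hat g$ and $g\mapsto\check g$ from $\mathbb R^I$ to $\mathbb R^n$ such that

$$\hat g\perp S_0,\qquad\check g\perp X_0,\qquad\langle\hat g,\check f\rangle=\langle g,f\rangle\qquad(g,f\in\mathbb R^I). \tag{3.5}$$

In this section both maps will be the inclusion. General frames are needed in Section 4. The next proof freezes coordinates that have drifted too far, a device borrowed from partial coloring arguments [22].

**Lemma 3.4.** *Let $(X_0,S_0)$ have a frame with $|I|=m$ and witnesses $u^0,y^0$ with $\gamma:=\langle u^0,y^0\rangle\in(0,16m]$. Let $1\le T\le\sqrt m/1000$. Then any $T$ adaptive queries can be answered by adding at most one dimension per query to each subspace, so that the last record has witnesses $u=u^0+\hat a$ and $y=y^0+\check b$ with*

$$\langle u,y\rangle=\gamma,\qquad a_i,b_i\ge-1\quad(i\in I),\qquad\|a\|^2,\|b\|^2\le4\gamma T.$$

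*Proof.* After $t$ queries we maintain a record $(X,S)$, witnesses $u=u^0+\hat a$ and $y=y^0+\check b$ with $\langle u,y\rangle=\gamma$, and vectors $\alpha,\beta\in\mathbb R^I$ such that

$$a\ge-\alpha,\qquad b\ge-\beta,\qquad\|\alpha\|_\infty,\|\beta\|_\infty\le1, \tag{3.6}$$

$$\|a\|^2,\|b\|^2\le4\gamma t,\qquad\|\alpha\|^2,\|\beta\|^2\le22t\sqrt m. \tag{3.7}$$

Initially $a=b=\alpha=\beta=0$. Let $t<T$, and suppose first that the next query is regular for $X$. Take $\ell_1,\ell_2$ from Lemma 3.3.

*Three spikes.* Let $I'=\{i\in I:|\alpha_i|\le\frac12,\ |\beta_i|\le\frac12\}$. By (3.7), $|I\setminus I'|\le176t\sqrt m\le m/2$. We choose $g_1,g_2,g_3\in\mathbb R^{I'}$ in turn. Each must be orthogonal to those chosen before it and satisfy

$$\hat g\perp S,\ y,\ \ell_1,\ \ell_2;\qquad\check g\perp X,\ u;\qquad g\perp a,\ b,\ \alpha,\ \beta. \tag{3.8}$$

By (3.5), these are at most $2t+10\le10T$ linear conditions on $g$. Lemma 3.2, applied in $\mathbb R^{I'}$, gives a solution $e_\nu-h$ with

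$$\|h\|_\infty\le\frac{20T}{m}\le\frac1{50\sqrt m},\qquad\|h\|^2\le\frac1{50\sqrt m}. \tag{3.9}$$

Its norm is at least $1/2$. Put $g=\lambda(e_\nu-h)$, with $\lambda>0$ chosen so that $\|g\|^2=\gamma$. Then $\lambda\le8\sqrt m$.

*The answer.* Apply Lemma 3.3 with $z_l=\hat g_l$. Since $\langle v,y\rangle=\gamma$ and $y\perp X$, we have $\xi=\langle x,y\rangle/\gamma$. So the solution $(x,s,\tau)$ is nonzero. We scale it to unit length. It satisfies

$$x-\gamma^{-1}\langle x,y\rangle v\in X,\qquad s\perp X,\ v,\ w. \tag{3.10}$$

If the query is not regular, approximate it by regular queries and make the above choices for each of them. All chosen quantities are bounded, so along a subsequence the indices are constant and the other quantities converge. The limit satisfies (3.1), (3.9), (3.10) and all conditions on the $g_l$ that do not involve $\ell_1,\ell_2$. Those two vectors are not used again.

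*The new record.* Put

$$X'=X+\mathbb Rv,\qquad S'=S+\mathbb Rs,\qquad u'=u+2\theta\hat g_j,\qquad y'=y+\check g_i.$$

The vectors $v$ and $w$ are orthogonal to $S$ and to $s$, and $s\perp X$. Hence $(X',S')$ is a record that answers the query, and $u'=v+w\perp S'$. Also $y'\perp X$, and (3.5) and (3.8) give

$$\langle v,y'\rangle=\gamma-\|g_i\|^2=0,\qquad\langle u',y'\rangle=\gamma.$$

So $u',y'$ are witnesses of the new record.

*The estimates.* The vector $a$ has changed by $2\theta g_j=\mu(e_\nu-h)$, where $0\le\mu\le16\sqrt m$. Replace $\alpha$ by $\alpha+\mu h$. This preserves $a\ge-\alpha$. The vector $\mu h$ is supported on $I'$ and $\|\mu h\|_\infty<1/2$, so $\|\alpha\|_\infty\le1$ is preserved too. Since $g_j\perp a$, the value $\|a\|^2$ grows by at most $4\gamma$. Since $g_j\perp\alpha$, we have $\langle\alpha,h\rangle=\alpha_\nu\le1/2$, and

$$\|\alpha+\mu h\|^2-\|\alpha\|^2\le\mu+\mu^2\|h\|^2\le22\sqrt m.$$

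The vector $b$ has changed by $g_i$, and $\beta$ is updated in the same way. Thus (3.6) and (3.7) hold for $t+1$. □

**Theorem 3.5.** *For all $n\ge2$ and $\rho>0$, and even for orthogonal projectors,*

$$N(n,\rho)\ge\min\Big\{\frac{\rho}{19},\ \frac{\sqrt{n-1}}{1000}\Big\}-2.$$

*Proof.* Let $T$ be the integer part of the minimum. We may assume $T\ge1$. Apply Lemma 3.4 to the record $(\{0\},\{0\})$ with

$$I=\{2,\dots,n\},\qquad m=n-1,\qquad\hat g=\check g=g,\qquad u^0=y^0=(\sqrt m,1,\dots,1)^T.$$

Then $\gamma=2m$. The final witnesses are nonnegative, have first entry $\sqrt m$, and have norm at most $\sqrt{2m}+\sqrt{8mT}\le\sqrt{18Tm}$. So $T$ queries can be resisted with $U^2=18T<\rho$, and Lemma 3.1 applies. □

## 4. High accuracy

Lemma 3.4 stops after about $\sqrt n$ queries because every answer adds conditions to (3.8). To continue, we construct a frame in which the old conditions are met by corrections on a few coordinates. The corresponding witness will be so large on these coordinates that the corrections cannot change its sign. The difficulty is to do this for both witnesses while keeping $\langle u,y\rangle=O(n)$.

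In this section $n$ is sufficiently large and $K=\lfloor n/1000\rfloor$. In Lemmas 4.1–4.3, $(X,S)$ is a record with

$$\dim X\le K,\qquad\dim S\le K,\qquad\mathbf 1\perp X,\qquad\mathbf 1\perp S. \tag{4.1}$$

Let $V$ be $X$ or $S$. An index set $Z$ *covers* the index $i$ for $V$ if there are $c_{ij}\in[-1,1]$ such that

$$v_i=\sum_{j\in Z}c_{ij}v_j\quad\text{for all }v\in V. \tag{4.2}$$

Every index set $Y$ is covered by a subset of at most $K$ of its elements. To see this, choose among the functionals $v\mapsto v_i$, $i\in Y$, a basis of their span with maximal volume, and apply Cramer's rule.

If $Z$ covers a set $I$ disjoint from $Z$, then each $g\in\mathbb R^I$ has the *lift*

$$g-\sum_{j\in Z}\Big(\sum_{i\in I}c_{ij}g_i\Big)e_j. \tag{4.3}$$

The lift is orthogonal to $V$, and its entries on $Z$ are at most $\|g\|_1$ in absolute value.

**Lemma 4.1.** *Suppose that (4.1) holds.*

(a) *There is a partition $\{1,\dots,n\}=P\cup Q$ with the following property. If a set of at most $K$ indices leaves at least $n/8$ indices uncovered, for $X$ or for $S$, then each of $P$ and $Q$ contains more than $3K$ of the uncovered indices.*

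(b) *There are witnesses $\bar u,\bar y\in[\frac12,\frac32]^n$ such that every vector in $\bar u+X$ and every vector in $\bar y+S$ has at most $3K$ entries of absolute value less than $n^{-5}$.*

*Proof.* (a) Assign the indices to $P$ and $Q$ by independent fair coins. By Hoeffding's inequality, a given set of at least $n/8$ indices has at most a quarter of its elements in a given class with probability at most $e^{-n/64}$. There are at most $(en/K)^K\le e^{n/100}$ sets of size at most $K$. So the total probability of failure is at most $4e^{n/100-n/64}<1$. It remains to note that $n/32>3K$.

(b) Let $Z_0$, with $|Z_0|\le K$, cover all indices for $S$. Choose $g_i$, $i\notin Z_0$, independently and uniformly in $[-\frac1{2n},\frac1{2n}]$. Let $\bar u$ be $\mathbf 1$ plus the lift of $g$. Then $\bar u\perp S$ and $\bar u\in[\frac12,\frac32]^n$.

Fix a set $Y$ of $2K$ indices outside $Z_0$, and let $Z\subseteq Y$, with $|Z|\le K$, cover $Y$ for $X$. If some $x\in X$ satisfies $|\bar u_i+x_i|<n^{-5}$ on $Y$, then (4.2) gives

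$$\Big|\bar u_i-\sum_{j\in Z}c_{ij}\bar u_j\Big|\le n^{-4}\qquad(i\in Y\setminus Z).$$

These inequalities do not involve $x$. Given the entries of $\bar u$ on $Z$, they are independent events, at least $K$ in number, each of probability at most $2n^{-3}$. There are at most $n^{2K}$ sets $Y$, so the total probability is at most $(2/n)^K<1$.

For an outcome that avoids all these events, each vector in $\bar u+X$ has fewer than $2K$ small entries outside $Z_0$, hence at most $3K$ in all. Exchanging $X$ and $S$ gives $\bar y$. □

**Lemma 4.2.** *Suppose that (4.1) holds. There are nonnegative witnesses $p\perp S$ and $p'\perp X$ and index sets $Z,Z',I$ such that:*

(a) *the sets $\operatorname{supp}p$, $\operatorname{supp}p'$ and $I$ are pairwise disjoint, and $|I|\ge n/2$;*

(b) *$\|p\|_1+\|p'\|_1\le9n/2$;*

(c) *$p_j\ge n^{-5}$ on $Z$, and $p'_j\ge n^{-5}$ on $Z'$;*

(d) *$Z$ covers $I$ for $S$, and $Z'$ covers $I$ for $X$.*

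*Proof.* Take $P,Q,\bar u,\bar y$ from Lemma 4.1 and put

$$L=X+(\mathbb R^Q\cap S^\perp).$$

Then $X\subseteq L\subseteq S^\perp$. On $P$, every vector of $L$ agrees with a vector of $X$. Every vector of $L^\perp$ is orthogonal to $\mathbb R^Q\cap S^\perp$, so on $Q$ it agrees with a vector of $S$.

The linear program $\min\{\langle\bar y,p\rangle:p\in\bar u+L,\ p\ge0\}$ is feasible and bounded below. By duality there are

$$p\in\bar u+L,\qquad p'\in\bar y+L^\perp,\qquad p,p'\ge0,\qquad\langle p,p'\rangle=0.$$

These are witnesses with disjoint supports. From $\langle p-\bar u,p'-\bar y\rangle=0$ we get

$$\langle p,\bar y\rangle+\langle\bar u,p'\rangle=\langle\bar u,\bar y\rangle\le9n/4,$$

which proves (b).

On $P$ the vector $p$ agrees with a vector of $\bar u+X$. By Lemma 4.1(b), the set $P_1=\{i\in P:p_i\ge n^{-5}\}$ omits at most $3K$ elements of $P$. Let $Z\subseteq P_1$, with $|Z|\le K$, cover $P_1$ for $S$. By Lemma 4.1(a), $Z$ leaves fewer than $n/8$ of all indices uncovered. In the same way we find $Z'\subseteq Q$, with $|Z'|\le K$ and $p'\ge n^{-5}$ on $Z'$, that leaves fewer than $n/8$ indices uncovered for $X$.

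Next we shrink the supports. Keep the entries of $p$ on $Z$ fixed. Its other positive entries form a nonnegative solution of at most $K+1$ linear equations, which express $p\perp S$ and fix $\|p\|_1$. Replace them by a basic nonnegative solution. The support of $p$ then has at most $2K+1$ elements, and all properties obtained so far remain true. Do the same for $p'$.

Let $I$ consist of the indices outside both supports that are covered by $Z$ for $S$ and by $Z'$ for $X$. Then $|I|\ge n-n/4-(4K+2)\ge n/2$. □

**Lemma 4.3.** *Suppose that (4.1) holds, and let $T=\lfloor\sqrt n/1500\rfloor$. Any $T$ adaptive queries can be answered by adding at most $T$ dimensions to each subspace, so that the last record has witnesses $u,y$ with*

$$u_iy_i=1,\qquad n^{-10}\le u_i\le n^{10}\qquad(i=1,\dots,n).$$

*Proof.* Use the objects of Lemma 4.2. For $g\in\mathbb R^I$, let $\hat g$ be its lift through $Z$ for $S$, and $\check g$ its lift through $Z'$ for $X$. Since $I$, $Z$ and $Z'$ are pairwise disjoint, this is a frame. Let $\chi\in\mathbb R^I$ have all its entries on $I$ equal to one, and put

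$$u^0=n^8p+\hat\chi+n^{-8}\mathbf 1,\qquad y^0=n^8p'+\check\chi+n^{-8}\mathbf 1.$$

By (4.1), these are witnesses.

Let $a\in\mathbb R^I$ satisfy $a_i\ge-1$ and $\|a\|\le n$. Then $\chi+a\ge0$ and $\|\chi+a\|_1\le n^2$. The lift of $\chi+a$ can be negative only on $Z$, where it is at least $-n^2$, while $n^8p_j\ge n^3$ there. The same argument applies to $y^0$. Thus

$$u^0+\hat a\ge n^{-8}\mathbf 1,\qquad y^0+\check a\ge n^{-8}\mathbf 1. \tag{4.4}$$

The supports of $n^8p+\hat\chi$ and $n^8p'+\check\chi$ meet only in $I$, where both vectors equal one. Hence

$$0<\gamma:=\langle u^0,y^0\rangle\le|I|+\|p\|_1+\|p'\|_1+1\le8n\le16|I|.$$

Since $T\le\sqrt{|I|}/1000$, Lemma 3.4 applies. As $4\gamma T\le n^2$, estimate (4.4) shows that the resulting record $(X',S')$ has witnesses $\tilde u,\tilde y\ge n^{-8}\mathbf 1$ with $\langle\tilde u,\tilde y\rangle=\gamma$.

It remains to center these witnesses. On the polyhedron $(\tilde u+X')\cap\mathbb R^n_+$ the function $\langle\cdot,\tilde y\rangle$ equals $\gamma$, so the polyhedron is bounded. Let $u$ maximize the product of the coordinates on it, and put $y_i=1/u_i$. The optimality condition is $y\perp X'$. Also $u\perp S'$, because $\tilde u\perp S'$ and $X'\perp S'$. Finally,

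$$\langle u,\tilde y\rangle=\gamma\le8n,\qquad\langle\tilde u,y\rangle=\langle u,y\rangle=n.$$

These relations give $u_i\le8n^9$ and $y_i\le n^9$. □

**Theorem 4.4.** *For sufficiently large $n$ and $\rho\ge n^{43}$, and even for orthogonal projectors,*

$$N(n,\rho)\ge\Big\lfloor\frac{\sqrt n}{1500}\Big\rfloor\cdot\Big\lfloor\min\Big\{\frac{\ln\rho}{43\ln n},\ \sqrt n\Big\}\Big\rfloor-1.$$

*Proof.* Denote the two factors by $T$ and $J$. We claim that, for $0\le j\le J$, any $jT$ queries can be answered by a record whose subspaces have dimension at most $jT$ and which has witnesses with

$$u_iy_i=1,\qquad n^{-10j}\le u_i\le n^{10j}. \tag{4.5}$$

For $j=0$ take $u=y=\mathbf 1$. Suppose that the claim holds for some $j<J$, and let $D=\operatorname{diag}(u)$. Under the substitution $x=D\tilde x$, $s=D^{-1}\tilde s$, a query (3.1) becomes another query of that form. Records and witnesses transform as

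$$(X,S)\mapsto(D^{-1}X,DS),\qquad(u,y)\mapsto(D^{-1}u,Dy).$$

The current witnesses both become $\mathbf 1$, and $jT\le n/1500\le K$. So the transformed record satisfies (4.1). Apply Lemma 4.3 and undo the substitution. This proves the claim for $j+1$.

By (4.5), $JT$ queries can be resisted with $U=\sqrt n\,n^{20J}$. Since $U^2\le n^{41J}<\rho$, Lemma 3.1 gives the result. □

*Proof of Theorem 2.2.* The upper bound follows from Lemma 2.3. For $\rho\ge\sqrt n$ we have $\ln(6n^{3/2}\rho^2)=O(\ln\rho)$, and for $\rho_0\le\rho\le\sqrt n$ the minimum on the right of (2.2) is $\rho$.

If $\rho<n^{43}$, then $1+\ln\rho/\ln n<44$, and the lower bound follows from Theorem 3.5. Otherwise it follows from Theorem 4.4. □

**Remark 4.5.** The lower bounds also hold for the bounded box $[0,R]^n$. This box contains the solution constructed in Lemma 3.1, and that proof uses only the nonnegativity of the returned point. Moreover, the kernel of $M$ there may be any subspace between $X+\mathbb Ru$ and $S^\perp$. In particular, $M$ may be taken to have rank $\lfloor n/2\rfloor$.

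## 5. Conclusions

For symmetric monotone linear equations on the nonnegative orthant, we have determined up to a factor $O(\ln n)$ the number of linear systems that a deterministic method needs when it has no other access to the matrix. If $R/\varepsilon\le\sqrt n$, arbitrary linear systems are in the worst case no better than function values, up to a constant. At higher accuracy the short-step barrier method is optimal up to the logarithm, until it becomes cheaper to read the whole matrix. In this model an active set strategy can make each system smaller, as intended in [4], but it cannot make their worst-case number substantially smaller.

Two questions remain open. The first is whether the factor $\ln n$ can be removed. In our proof it comes from the polynomial rescaling in Lemma 4.3. The second concerns randomized methods. Our matrix is built in response to the queries, so the proof does not apply to them.
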